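# Exact Localization Thresholds for Localist LLMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which blocks of an attention head can be active at stationary points of training with group sparsity penalties. Diederich (2025b) states that a block vanishes once its own penalty exceeds a multiple of $e^{-\delta/\tau}/\tau$, where $\delta$ is the margin and $\tau$ the temperature. We show that this is false and replace it with an exact criterion. Our results are (1) an explicit inequality satisfied by the active query and key blocks of any head, at any depth, without an incoherence assumption or a bound on query and key weights, (2) a converse showing that, for a single anchor or anchors that agree, every pattern strictly satisfying the inequality is forced at the global minimizers of some training problem, and (3) localization theorems that assume no margin for the trained weights.

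The exact single-block condition is $\alpha_i\alpha_{\min}>\Lambda_0$, where $\Lambda_0$ has order $N^2\delta\tau^{-2}e^{-2\delta/\tau}$ for context length $N$ and $e^{\delta/\tau}\ge 3N$. A uniform penalty $\alpha$ leaves at most $\Lambda_0^2/\alpha^4$ active query blocks. Without a margin, the threshold has order $(\ln N)/\tau$, and we identify its leading constant. On pointer tasks, a fixed ratio between arbitrarily small penalties selects the correct block.

## 1. Introduction

A localist language model aims to confine each attention head to identifiable semantic blocks. Its control, the *locality dial*, is a family of group penalties on the query and key matrices. The basic mathematical question is which blocks survive at a given setting of the dial.

Theorem 1 of Diederich (2025b) addresses the localist end of this question. Under assumptions on the loss, the inputs, the margin and the cross-block correlation, it asserts that every stationary point is supported on a single block $i^*$ as soon as

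$$\alpha_i\ \ge\ \frac{2L_\ell R_x\sigma_X\sqrt{|X_i|}}{\tau(1-\rho_{\max})}\,e^{-\delta/\tau}\qquad(i\ne i^*).\tag{1}$$

This assertion fails because logits are bilinear. A lightly penalized block can carry large keys, and large keys make it worthwhile to use a heavily penalized query block. A correct condition must couple the penalties.

We find that condition for all support patterns. The paper provides:

- An inequality for the active blocks at every stationary or approximately stationary point (Theorem 1)
- A converse with the same constant for agreeing anchors, attained at global minimizers (Theorem 2)
- A bound on the number of active blocks at each dial setting, and an asymptotically exact threshold without a margin (Corollaries 2 and 3)
- A counterexample to (1) under its original assumptions (Example 1)
- Localization with high pointer fidelity at vanishing penalties (Theorem 3)

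Our general threshold is not a numerical reduction of (1). The converse shows that no such reduction is possible.

## 2. Background and Related Work

### 2.1 Group Penalties and Factorized Attention

The penalty is the group lasso of Yuan and Lin (2006). Counting active variables through optimality conditions is standard for the lasso (Bickel et al., 2009).

Rescaling symmetry balances the factors of a product. Du et al. (2018) study this for homogeneous networks, Kobayashi et al. (2024) for attention with weight decay, and Duersch et al. (2026) for group penalties in transformers. We use this balance identity, and bound the common value of its two sides through the attention distribution.

Theorem 3 uses the familiar comparison with a scaled separator from the theory of regularization paths (Rosset et al., 2004; for attention, Tarzanagh et al., 2023). Theorem 2 uses a two-dimensional case of the rank-one decomposition of Sturm and Zhang (2003), and the classical augmented Lagrangian argument.

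### 2.2 Limitations of Prior Approaches

The closest results are (1) and its predecessor for global minimizers (Diederich, 2025a). Formula (1) is restated in Diederich (2025c). Both derivations bound the query gradient by a quantity independent of the key weights, although the keys appear as a factor in that gradient. Neither treats intermediate support patterns or gives a converse. We know of no earlier characterization of the attainable patterns.

## 3. Mathematical Framework

### 3.1 Setup and Notation

Fix one head in any layer of a transformer. Its inputs $x_t$ lie in an orthogonal sum $\bigoplus_{i=1}^pX_i$ and have components $x_{t,i}$. Write $Q_i,K_i$ for the corresponding row blocks of the query and key matrices, so that

$$q_t=\sum_iQ_i^\top x_{t,i},\qquad k_j=\sum_iK_i^\top x_{j,i}.$$

Blocks of *positions*, as in Diederich (2025b), are the special case where each $x_t$ lies in the summand assigned to position $t$.

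A query $t$ sees a nonempty set $J$ of at most $N$ positions, where $N\ge2$. Suppressing $t$, its logits are $s_j=\langle q_t,k_j\rangle/\tau$ and its attention weights are $a=\operatorname{softmax}(s)$. The objective is

$$\mathcal L=F+\sum_i\alpha_i\big(\|Q_i\|+\|K_i\|\big)+\beta\|W_V\|^2+(\text{penalties of other heads}),$$

where $F$ is the expected task loss $\ell$ and all $\alpha_i>0$. Norms are Euclidean or Frobenius, except for the nuclear norm $\|\cdot\|_*$. We write $\alpha_{\min}=\min_i\alpha_i$.

The matrices $Q,K$ affect the loss only through this head's attention weights. We suppose that the loss is differentiable at the point considered and that differentiation commutes with expectation, as it does for finite training sets. The rest of the network is arbitrary.

For an example with $n$ queries, define the **sensitivities** $u_j=n\,\partial\ell/\partial a_j$ of each query. Let $\mathbb E$ average over the example and a uniformly chosen query. The chain rule gives

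$$dF=\mathbb E\sum_jg_j\,ds_j,\qquad g_j=a_j\Big(u_j-\sum_la_lu_l\Big).\tag{2}$$

### 3.2 Anchor Sets and Margin

For $\delta>0$, the **anchor set** of a query is

$$A=\{j\in J:\langle q_t,k_j\rangle>\max_{l\in J}\langle q_t,k_l\rangle-\delta\}.$$

It is a singleton when one key leads all others by at least $\delta$. Put

$$D=\frac\delta\tau,\qquad\eta=\frac{N-1}{N-1+e^D},\qquad v=4\eta(1-\eta),\qquad h=1+\ln(N-1).$$

### 3.3 Support Patterns and Their Cost

The **support pattern** is the pair $S=\{i:Q_i\ne0\}$, $T=\{i:K_i\neq0\}$.

For a vector $\lambda$ with positive entries, let $\mu$ be its smallest entry and $\nu=(\|\lambda\|^2-\mu^2)^{1/2}$. Define $\mu',\nu'$ likewise for a second positive vector $\lambda'$, and set

$$c(\lambda,\lambda')=\begin{cases}\|\lambda\|\,\|\lambda'\|&\text{if }\nu\nu'\le\mu\mu',\\ \mu\nu'+\mu'\nu&\text{otherwise.}\end{cases}$$

For nonempty $S,T$, the **cost** of the pattern is $c(S,T)=c(\alpha_S,\alpha_T)$, where $\alpha_S=(\alpha_i)_{i\in S}$.

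The two branches agree when $\nu\nu'=\mu\mu'$, and both are nondecreasing in $\mu,\nu,\mu',\nu'$. Since $\nu^2=\max_i\sum_{l\ne i}\lambda_l^2$, the function $c$ is nondecreasing in every entry. It is homogeneous of degree one in each argument. Squaring the second branch shows that $c\ge\max(\|\lambda\|\mu',\mu\|\lambda'\|)$, and hence

$$c(S,T)\ge\alpha_i\alpha_{\min}\qquad(i\in S\cup T).\tag{3}$$

## 4. Formal Assumptions and Regularity Conditions

The assumptions concern only the parameter point under consideration. Write $\operatorname{osc}_Bu=\max_Bu-\min_Bu$.

*Assumption A (Mean Sensitivity)*

$\mathbb E\operatorname{osc}_Ju\le2L$.

This follows from the pointwise bound $|u_j|\le L$, the form in which the earlier proofs use the Lipschitz hypothesis. It can also follow from stationarity. For a one-layer output $W_V^\top\sum_ja_jx_j$ with an $L_\ell$-Lipschitz loss and $\|x_j\|\le R$, stationarity in $W_V$ gives $2\beta\|W_V\|\le L_\ell R$. Thus $L=L_\ell^2R^2/(2\beta)$ suffices.

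*Assumption B (Bounded Inputs)*

$\|x_t\|\le R$ at every position.

*Assumption C (Anchor Disagreement)*

$e^D\ge3N$ and $\mathbb E\operatorname{osc}_Au\le2\omega L$, where $0\le\omega\le1$.

A single anchor gives $\omega=0$, as do any number of anchors carrying the same value vector. If $|u_j|\le L$ and this situation fails with probability at most $\varepsilon$, we may take $\omega=\varepsilon$. The choice $\omega=1$, with any sufficiently large $\delta$, is always allowed under Assumption A. It imposes no margin.

*Definition 1 (Approximate Stationarity)*

For $0\le\xi<1$, a point is **$\xi$-stationary** if, for every nonzero block $W=Q_i$ or $W=K_i$, the derivative of $\mathcal L$ in the direction $W/\|W\|$ of that block is at most $\xi\alpha_i$. Every stationary point is $0$-stationary.

## 5. Main Localization Result

*Lemma 1 (Softmax Bounds)*

Let $\Gamma=\mathbb E\|g\|_1$ and $\Omega=-\mathbb E\sum_jg_js_j$. Under Assumptions A and C,

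$$\Gamma\le L\big[(1-\omega)v+\omega\big],\qquad|\Omega|\le\frac L2\big[(1-\omega)Dv+\omega h\big].$$

**Proof.** For $0<b\le\frac12$, put

$$\psi(b)=2b(1-b)\ln\frac{(N-1)(1-b)}b.$$

With $z=\ln\frac{1-b}b$, we have $2b(1-b)z=z/(1+\cosh z)\le z/(2+z^2/2)\le\frac12$. Hence $\psi\le h/2$. Also $\psi(\eta)=Dv/2$, so $Dv\le h$.

On $(0,\eta]$ we have $\psi'\ge2[(1-2\eta)D-1]$. This is positive: $(1-2\eta)D\ge\frac57\ln6>1$ for $N=2$, and $(1-2\eta)D\ge\frac12\ln9>1$ for $N\ge3$.

Now suppose that $u$ is the indicator of a nonempty proper subset $B\subset J$. Replacing $B$ by its complement only changes the sign of $g$, so assume $b=a(B)\le\frac12$. Let $H_B$ and $H_{J\setminus B}$ be the entropies of $a$ conditioned on these sets. Both lie in $[0,\ln(N-1)]$. Since $\sum_jg_j=0$, we may replace $s_j$ by $\ln a_j$, obtaining

$$\|g\|_1=2b(1-b),\qquad\Big|\sum_jg_js_j\Big|=b(1-b)\Big|\ln\frac{1-b}b+H_B-H_{J\setminus B}\Big|\le\frac{\psi(b)}2.$$

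These quantities are always at most $1/2$ and $h/4$. If $B$ or its complement misses $A$, then $b\le a(J\setminus A)\le\eta$, and they are at most $v/2$ and $Dv/4$.

For general $u$, write $u=\min u+\int_{\min u}^{\max u}\mathbf 1\{u>z\}\,dz$. The level set splits $A$ only for $z$ in an interval of length $\operatorname{osc}_Au$. As $g$ is linear in $u$ and vanishes on constants,

$$\|g\|_1\le\tfrac12\big[v\operatorname{osc}_Ju+(1-v)\operatorname{osc}_Au\big],$$

$$\Big|\sum_jg_js_j\Big|\le\tfrac14\big[Dv\operatorname{osc}_Ju+(h-Dv)\operatorname{osc}_Au\big].$$

All coefficients are nonnegative, so taking expectations finishes the proof. ∎

*Lemma 2 (An Extremal Problem for the Nuclear Norm)*

Let $\lambda,r\in\mathbb R^S$ and $\lambda',r'\in\mathbb R^T$ be positive vectors with $\langle r,\lambda\rangle=\langle r',\lambda'\rangle=\Omega$.

1. If $Pr'=\lambda$ and $P^\top r=\lambda'$, then $\Omega\|P\|_*\ge c(\lambda,\lambda')$.
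2. These equations have a solution
$$P=\frac1\Omega\Big(\lambda\lambda'^\top-\zeta\|\lambda\|\|\lambda'\|\,ee'^\top\Big),\qquad0\le\zeta\le1,\tag{4}$$
for which $\Omega\|P\|_*\to c(\lambda,\lambda')$ as the directions of $r,r'$ approach coordinate axes of smallest entries of $\lambda,\lambda'$. Here $e\perp r$ and $e'\perp r'$ are unit vectors. The second term is absent if $|S|=1$ or $|T|=1$.

**Proof.** Write $\lambda/\|\lambda\|=\cos\varphi\;r/\|r\|+\sin\varphi\;e$ with $0\le\varphi<\pi/2$, and define $\varphi',e'$ likewise. In dimension one, append a zero coordinate to define $e$; then $\varphi=0$.

Compress $\Omega P/(\|\lambda\|\|\lambda'\|)$ to the orthonormal pairs $(r/\|r\|,e)$ and $(r'/\|r'\|,e')$. The equations force the result to have the form

$$Z_t=\begin{pmatrix}\cos\varphi\cos\varphi'&\cos\varphi\sin\varphi'\\ \sin\varphi\cos\varphi'&t\end{pmatrix}.$$

With $k=\cos\varphi\cos\varphi'$ and $t_0=\sin\varphi\sin\varphi'$,

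$$\|Z_t\|_*^2=\|Z_t\|^2+2|\det Z_t|=1-t_0^2+t^2+2k|t-t_0|.$$

This is minimized at $t=\min(t_0,k)$. The minimum is $1$ if $t_0\le k$, and $1-(t_0-k)^2$ otherwise. Compression does not increase the nuclear norm, so

$$\Omega\|P\|_*\ge\|\lambda\|\|\lambda'\|\,\sin\max(\pi/2,\ \varphi+\varphi').\tag{5}$$

The matrix (4) with $\zeta=\max(t_0-k,0)$ solves the equations and attains equality.

Finally, $\langle r,\lambda\rangle\ge\mu\sum_ir_i\ge\mu\|r\|$. Thus $\varphi\le\arccos(\mu/\|\lambda\|)$, with equality in the stated limit, and similarly for $\varphi'$. The right side of (5) is nonincreasing in both angles, and equals $c(\lambda,\lambda')$ at these limiting values. ∎

### Theorem 1 (Support Patterns of Stationary Points)

Under Assumptions A–C, define

$$\Lambda_\omega=\frac{L^2R^2}{2\tau}\big[(1-\omega)v+\omega\big]\big[(1-\omega)Dv+\omega h\big].$$

At every $\xi$-stationary point, either $Q=K=0$, or both $S$ and $T$ are nonempty and

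$$(1-\xi)^2\,c(S,T)\le\Lambda_\omega.$$

In particular, if $\alpha_i\alpha_{\min}>\Lambda_\omega$ for all $i\ne i^*$, then at every stationary point satisfying the assumptions, $Q$ and $K$ vanish outside block $i^*$. The two extreme values are

$$\Lambda_0=\frac{8L^2R^2\,\delta\,\eta^2(1-\eta)^2}{\tau^2},\qquad\Lambda_1=\frac{L^2R^2\,(1+\ln(N-1))}{2\tau}.$$

**Proof.**

**Step 1: Radial derivatives.** For $i\in S$ and $l\in T$, write $Q_i=r_i\hat Q_i$ and $K_l=r'_l\hat K_l$, where $r_i=\|Q_i\|$ and $r'_l=\|K_l\|$. By Definition 1,

$$\lambda_i:=-\langle\nabla_{Q_i}F,\hat Q_i\rangle\ge(1-\xi)\alpha_i,\qquad\lambda'_l:=-\langle\nabla_{K_l}F,\hat K_l\rangle\ge(1-\xi)\alpha_l.$$

If $K=0$, then $\nabla_QF=0$, so $S$ is empty. The same holds with the roles exchanged. Assume from now on that both sets are nonempty, and define

$$P_{il}=-\frac1\tau\,\mathbb E\sum_jg_j\,\langle\hat Q_i^\top x_{t,i},\hat K_l^\top x_{j,l}\rangle.$$

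Equation (2) gives $Pr'=\lambda$ and $P^\top r=\lambda'$. It also gives the balance identity

$$\langle r,\lambda\rangle=\langle r',\lambda'\rangle=r^\top Pr'=-\mathbb E\sum_jg_js_j=\Omega.$$

**Step 2: Nuclear norm bound.** For fixed $t,j$, the matrix of inner products above is $UV^\top$, where $U$ has rows $\hat Q_i^\top x_{t,i}$ and $V$ has rows $\hat K_l^\top x_{j,l}$. Assumption B gives $\|U\|,\|V\|\le R$, so $\|UV^\top\|_*\le R^2$. Therefore $\|P\|_*\le R^2\Gamma/\tau$. By Lemma 2 and the monotonicity of $c$,

$$(1-\xi)^2c(S,T)\le c(\lambda,\lambda')\le\Omega\|P\|_*\le\frac{R^2}\tau\,\Gamma\,\Omega.\tag{6}$$

**Step 3: Applying the softmax bounds.** Lemma 1 bounds the last expression by $\Lambda_\omega$. The localization statement follows from (3). ∎

Inequality (6) uses only Assumption B. At a stationary point, $\lambda=\alpha_S$ and $\lambda'=\alpha_T$, so $2\Omega$ equals the head's group penalty.

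## 6. Exactness of the Thresholds

### 6.1 Realizing Every Admissible Pattern

Consider the one-layer, one-head model with one query per example and output $f=\sum_{j\in J}a_j\langle w,x_j\rangle$. The query sees the positions preceding it. The value vector $w=W_V$ is trained together with $Q$ and $K$.

*Theorem 2 (Converse at Global Minimizers)*

Fix $L,R,\beta,\tau,\delta>0$ with $e^D\ge N-1$, any positive penalties, and any block and head dimensions. Let $S,T$ be nonempty with $c(S,T)<\Lambda_0$.

Then there are a finitely supported data distribution and a loss $\frac C2(f-y)^2$, with $\|x_t\|\le R$, for which global minimizers exist. At every global minimizer:

1. The support pattern is exactly $(S,T)$.
2. Every query has a single anchor, leading all other keys by at least $\delta$.
3. All sensitivities satisfy $|u_j|\le L$.

**Proof.** We use one coordinate per block, with query inputs in $\mathbb R^S$ and key inputs in $\mathbb R^T$. All other weights affect only the penalty and vanish at minimizers. The output depends on $Q,K$ through $M=QK^\top\in\mathbb R^{S\times T}$.

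**Step 1: Choosing the gradient.** Apply Lemma 2 with $\lambda=\alpha_S$ and $\lambda'=\alpha_T$. Take the directions of $r,r'$ close to the limiting axes, so that the matrix (4) satisfies $\Omega\sigma<\Lambda_0$, where $\sigma=\|P\|_*$. We may also arrange that

$$q^\top Pk<\sum_i\frac{\alpha_iq_i^2}{2r_i}+\sum_l\frac{\alpha_lk_l^2}{2r'_l}\qquad\text{whenever }q\perp\alpha_S,\ (q,k)\ne0.\tag{7}$$

Indeed, only the second term of (4) contributes on the left. If it is present, Cauchy–Schwarz gives

$$\frac{\langle e,q\rangle^2}\Omega\le\Big(\sum_i\frac{r_ie_i^2}{\alpha_i\Omega}\Big)\sum_i\frac{\alpha_iq_i^2}{r_i}.$$

The first factor tends to zero. Off the limiting axis, $r_i/\Omega\to0$. On that axis, $r_i/\Omega\le1/\alpha_i$ and $e_i\to0$, because $e\perp r$. The same holds for $e'$, and (7) follows by the arithmetic–geometric mean inequality.

Choose $\tilde R<R$ and $\tilde D>D$ close enough to $R,D$ that $\Omega\sigma<L^2\tilde R^2\tilde D\tilde v^2/(2\tau)$, where $\tilde v$ is $v$ evaluated at $\tilde D$. The scaling $(r,r',P)\mapsto(tr,tr',P/t)$ preserves everything established so far. Use it to make $2\tilde R^2\Omega/(\tau\sigma)=\tilde D$. Then

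$$\sigma<L\tilde R^2\tilde v/\tau.\tag{8}$$

**Step 2: Splitting it into examples of equal margin.** Let $P=U\Sigma V^\top$ be a compact singular value decomposition. The rank is one or two. The quadratic form

$$o\mapsto\langle r,U\Sigma^{1/2}o\rangle\langle r',V\Sigma^{1/2}o\rangle-(\Omega/\sigma)\,o^\top\Sigma o$$

has trace zero, so it vanishes on some orthonormal basis $(o_m)$. In dimension two, such a basis is obtained by rotating an eigenbasis through $45^\circ$.

Put $\sigma_m=o_m^\top\Sigma o_m$, and normalize $U\Sigma^{1/2}o_m$ and $V\Sigma^{1/2}o_m$ to unit vectors $\hat x_m$ and $\hat z_m$. The $\hat z_m$ are linearly independent, and

$$P=\sum_m\sigma_m\hat x_m\hat z_m^\top,\qquad\sum_m\sigma_m=\sigma,\qquad\langle r,\hat x_m\rangle\langle r',\hat z_m\rangle=\Omega/\sigma.$$

**Step 3: The data.** Let $[x,z]$ denote the example with query input $x$, one key input $z$, and $N-1$ key inputs $-z$. Its output is

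$$f=\langle w,z\rangle\,\chi(2x^\top Mz/\tau),\qquad\chi(s)=\frac{e^s-(N-1)}{e^s+N-1}.$$

We have $\chi'>0$, $\chi(\tilde D)>0$ and $\chi'(\tilde D)=\tilde v/2$.

The *main examples* are $[\tilde R\hat x_m,\tilde R\hat z_m]$, with probabilities $\pi_m=\tau\sigma_m/(L\tilde R^2\tilde v)$. These sum to less than one by (8). At $M^*=rr'^\top$, each main example has logit gap $\tilde D$.

Let $w^*$ minimize

$$\beta\|w\|^2-L\chi(\tilde D)\sum_m\pi_m\ln\langle w,\hat z_m\rangle$$

on the nonempty open cone where the logarithms are defined. A minimizer exists because the function tends to infinity at the boundary and at infinity. Put $\kappa_m=L/(\tilde R\langle w^*,\hat z_m\rangle)$ and

$$G(M,w)=-\sum_m\pi_m\kappa_mf_m(M,w)+\beta\|w\|^2,$$

where $f_m$ is the output on main example $m$. Differentiation gives

$$\nabla_MG(M^*,w^*)=-P,\qquad\nabla_wG(M^*,w^*)=0.\tag{9}$$

Share the remaining probability equally among *auxiliary examples* of two kinds:

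- For each coordinate of $\mathbb R^T$, an example whose only key input is $R$ times that coordinate vector.
- The examples $[x,z]$, with $x$ ranging over a basis of $\mathbb R^S$ and $z$ over a basis of $\mathbb R^T$. Choose these vectors so near $\tilde R\hat x_1$ and $\tilde R\hat z_1$ that their norms are at most $R$, $\langle w^*,z\rangle>0$, and $2x^\top M^*z\ge\delta$.

Let $f^*$ denote outputs at $(M^*,w^*)$. Label auxiliary examples by $f^*$, and main example $m$ by $f_m^*+\kappa_m/C$. At $(M^*,w^*)$, conclusions 2 and 3 then hold, with $|u_j|=L$ on main examples and $u_j=0$ on the others. Up to a constant, $\mathcal L=\Phi+C\Psi$, where

$$\Phi=G(QK^\top,w)+\sum_i\alpha_i(\|Q_i\|+\|K_i\|),\qquad\Psi=\tfrac12\mathbb E(f-f^*)^2.$$

Neither $\Phi$ nor $\Psi$ depends on $C$.

Near $f^*$, the auxiliary outputs determine $w$ linearly, and then determine $M$ smoothly through $\chi^{-1}$. Thus $\Psi=0$ exactly when $(M,w)=(M^*,w^*)$, and the Jacobian of the outputs in $(M,w)$ is injective there.

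**Step 4: Local minimality.** Multiplying $Q,K$ on the right by a common orthogonal matrix changes neither the objective nor the pattern. We may therefore restrict to the closed set $\Theta$ where $\alpha_S^\top Q$ is a nonnegative multiple of the first coordinate vector. Let $\theta^*\in\Theta$ have first columns $r,r'$, all other columns zero, and $w=w^*$.

Nearby points of $\Theta$ have the form

$$Q=(r+\Delta,\ Q'),\qquad K=(r'+\Delta',\ K'),\qquad\alpha_S^\top Q'=0.$$

Both $\Phi$ and $\Psi$ are smooth there. Their gradients vanish at $\theta^*$, by (9) and the equations $Pr'=\alpha_S$, $P^\top r=\alpha_T$.

The Hessian of $\Psi$ is positive semidefinite. Its kernel consists of the directions that fix $w$ and satisfy $\Delta r'^\top+r\Delta'^\top=0$, which means $(\Delta,\Delta')=t(r,-r')$. On this kernel the quadratic term of $\Phi$ is

$$t^2\Omega+\sum_i\frac{\alpha_i\|Q'_i\|^2}{2r_i}+\sum_l\frac{\alpha_l\|K'_l\|^2}{2r'_l}-\langle P,Q'K'^\top\rangle.$$

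It is positive definite, by (7) applied to each column.

We now use the Finsler–Debreu lemma (Debreu, 1952): if a symmetric matrix $H_1$ is positive definite on the kernel of a positive semidefinite matrix $H_2$, then $H_1+C_0H_2$ is positive definite for some $C_0>0$. So $\theta^*$ uniquely minimizes $\Phi+C_0\Psi$ on a relatively open neighborhood $\mathcal U$. Since $\Psi\ge0=\Psi(\theta^*)$, the same neighborhood works for every $C\ge C_0$.

**Step 5: Global minimality.** Where $\Psi=0$, the group penalty is at least

$$2\Big(\sum_{i,l}\alpha_i\alpha_l\|Q_i\|\|K_l\|\Big)^{1/2}\ge2\big(\alpha_S^\top M^*\alpha_T\big)^{1/2}=2\Omega.$$

Equality requires all rows to point in the same direction and the query and key penalties to be equal. In $\Theta$, this happens only at $\theta^*$.

The function $\Phi$ is coercive because $|f|\le R\|w\|$. Hence $\{\theta\in\Theta\setminus\mathcal U:\Phi(\theta)\le\Phi(\theta^*)\}$ is compact, and $\Psi$ is positive on it. For large $C$, therefore, $\theta^*$ is the unique global minimizer in $\Theta$. Its pattern is $(S,T)$. ∎

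*Corollary 1 (Exact Single-Block Threshold)*

Consider points satisfying Assumptions A–C with $\omega=0$. If $\alpha_i\alpha_{\min}>\Lambda_0$, block $i$ vanishes at all such stationary points. If $\alpha_i\alpha_{\min}<\Lambda_0$, there is a problem whose global minimizers all satisfy these assumptions and use block $i$.

**Proof.** Use Theorem 1 for the first claim. For the second, apply Theorem 2 with $S=\{i\}$ and $T=\{l\}$, where $\alpha_l=\alpha_{\min}$. ∎

In particular, no threshold for $\alpha_i$ that ignores the other penalties can be valid in this class, even for global minimizers.

*Corollary 2 (Number of Active Blocks)*

Let all penalties equal $\alpha$. Under Assumptions A–C, every stationary point satisfies

$$\max(|S|,|T|)\le\Lambda_\omega^2/\alpha^4\qquad\text{and, if }|S|,|T|\ge2,\qquad\sqrt{|S|-1}+\sqrt{|T|-1}\le\Lambda_\omega/\alpha^2.$$

For $\omega=0$, every pair of nonempty sets strictly satisfying these conditions is realized.

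**Proof.** Here $c(S,T)/\alpha^2$ equals $\sqrt{\max(|S|,|T|)}$ if one set is a singleton. Otherwise it equals $\sqrt{|S|-1}+\sqrt{|T|-1}$, which is at least $\sqrt{\max(|S|,|T|)}$. Apply Theorems 1 and 2. ∎

*Corollary 3 (Threshold without a Margin)*

Under Assumptions A and B alone, block $i$ vanishes at every stationary point if

$$\alpha_i\alpha_{\min}>\frac{L^2R^2}{2\tau}\big(1+\ln(N-1)\big).$$

For $N\ge3$, the factor $1+\ln(N-1)$ cannot be replaced by any number below $\ln(N-1)$.

**Proof.** Take $\omega=1$ in Theorem 1. For the converse, take $D=\ln(N-1)$ in Theorem 2, so that $v=1$. ∎

### 6.2 Two Explicit Examples

Both examples use unmasked attention, $\tau=1$, head dimension one, trained values and a $1$-Lipschitz loss.

*Example 1 (Failure of the Earlier Threshold)*

Take two positions, each forming its own block and serving as that block's anchor. Let $x_1=(\frac12,0)$, $x_2=(0,\frac12)$ and $i^*=1$. Let $f$ be the mean of the two attention outputs, $\ell=|f-1|$ and $\beta=\frac14$. The constants in (1) are $L_\ell=1$, $R_x=\sigma_X=\frac12$ and $\rho_{\max}=\frac14$, so that threshold is $\frac23e^{-\delta}$.

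Choose $D_1\ge D_2=\delta$. Put $b_t=1/(1+e^{D_t})$ and $\kappa_t=\frac14(1-b_1-b_2)b_t(1-b_t)$, and set

$$K_1=2\sqrt{D_1+\kappa_2D_2/\kappa_1},\qquad K_2=0,\qquad Q_t=\frac{4D_t}{K_1},\qquad\alpha_t=\frac{\kappa_tK_1}4.$$

Query $t$ has margin $D_t\ge\delta$ in favor of block 1. Let $w_j$ be the mean attention received by position $j$. Then $f\le\frac12$, the derivative of $\mathcal L$ in $w$ vanishes, and $\partial F/\partial D_t=-\kappa_t$. Since the gap of query $t$ is $Q_t(K_1-K_2)/4$,

$$\partial_{Q_t}F=-\alpha_t,\qquad\partial_{K_1}F=-\alpha_1,\qquad\partial_{K_2}F=\alpha_1\le\alpha_2.$$

This is a stationary point satisfying all four assumptions of Diederich (2025b), with $Q_1,Q_2\neq0$. Yet $\alpha_2\to\infty$ as $D_1\to\infty$.

Imposing (1) on every block does not help. For $D_1=D_2=\delta\to\infty$, we have $\alpha_1=\alpha_2\sim\sqrt{8\delta}\,e^{-\delta}/16$, which eventually exceeds $\frac23e^{-\delta}$.

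*Example 2 (Disagreeing Anchors Prevent Exponential Decay)*

Let block 1 consist of the first two coordinates and block 2 of the third. For a uniform random sign $\epsilon$, take

$$x_1=(1,\epsilon,0),\qquad x_2=(\tfrac\delta{\delta+1},0,0),\qquad x_3=(0,0,1).$$

Position 3 is the query, $\ell=|f-2\epsilon|$ and $\beta=\frac12$. Set $Q=\sqrt{\delta+1}\,(0,0,1)^\top$ and $K=\sqrt{\delta+1}\,(1,0,0)^\top$. The logits are $(\delta+1,\delta,0)$, so both keys of block 1 lead the third by at least $\delta$.

Take $w=(0,a_1,0)$. This is stationary in $w$ and gives $u=(-a_1,0,0)$. Thus

$$\Omega=a_1^2\big(a_2+(\delta+1)a_3\big)\ge e^2/(e+2)^3>1/15.$$

Let both penalties be $\alpha=\Omega/\sqrt{\delta+1}$. Then

$$\nabla_QF=(0,0,-\alpha),\qquad\nabla_KF=(-\alpha,\ 0,\ a_1^2a_3\sqrt{\delta+1}),$$

and the last entry is at most $\alpha$. The point is stationary and uses block 2, with $\alpha^2>1/(225(\delta+1))$. So an exponentially small threshold requires a condition beyond the margin between blocks, such as small $\omega$.

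## 7. Entropy and Fidelity Bounds

Stationarity limits how sharp the attention of an active head can be. Let $H=-\sum_ja_j\ln a_j$.

*Corollary 4 (Entropy Lower Bound)*

Suppose Assumption B holds and $|u_j|\le L$. Every stationary point with $(Q,K)\ne0$ satisfies

$$\mathbb E[H]\cdot\mathbb E\big[1-\max_ja_j\big]\ \ge\ \frac{\tau\,c(S,T)}{8L^2R^2}.$$

**Proof.** If $j^*$ maximizes $a_j$, then $\|g\|_1\le2\sum_ja_j|u_j-u_{j^*}|\le4L(1-a_{j^*})$. Also $|\sum_jg_js_j|=|\sum_ja_ju_j(\ln a_j+H)|\le2LH$. Insert both bounds in (6). ∎

Sharp attention therefore requires a small product of penalties. We now show that localization persists in this regime when one block can implement the rule.

A **pointer task** consists of $n$ training queries with fixed inputs. Each query has a nonempty target set $Y\subsetneq J$ of any size. The objective is $F$ plus the group penalty, where $F=\mathbb E[-\ln a(Y)]$ is the uniform average. The **pointer fidelity** is $\Pi=\mathbb E\,a(Y)$.

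Say that block $i^*$ **separates the data with margin $\gamma>0$** if some unit-norm $Q^\circ,K^\circ$ supported on that block give

$$\max_{j\in Y}\langle q_t,k_j\rangle\ge\max_{j\in J\setminus Y}\langle q_t,k_j\rangle+\gamma$$

for every query. This is a property of the data alone.

*Theorem 3 (Localization at Vanishing Penalties)*

Suppose Assumption B holds and block $i^*$ separates a pointer task with margin $\gamma$. Fix $\kappa>2R^2/\gamma$. Let $\alpha_{i^*}=\alpha$ and $\alpha_i\ge\kappa\alpha$ for $i\ne i^*$, and put

$$B=\alpha+2\alpha\sqrt{\tau\ln(N/\alpha)/\gamma}.$$

There is $\alpha_0>0$, depending only on $n,N,\tau,R,\gamma,\kappa$, such that for $\alpha<\alpha_0$ every stationary point with $\mathcal L\le B$ satisfies

$$S=T=\{i^*\},\qquad\Pi\ge1-B.$$

Global minimizers exist and are all among these points. In general, no ratio $\kappa<\sqrt{(2R^2/\gamma)^2-1}$ suffices.

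**Proof.** Scale both $Q^\circ$ and $K^\circ$ by $\sqrt{\tau\ln(N/\alpha)/\gamma}$. Each query then has loss at most $\ln(1+\alpha)\le\alpha$, so $\mathcal L\le B$ at that point. Global minimizers exist by coercivity, and they also satisfy $\mathcal L\le B$.

Take any stationary point with $\mathcal L\le B$, and let $b=1-a(Y)$. Since $b\le-\ln a(Y)$, we have $\Pi\ge1-B$, and $b\le nB$ for each query. Uniform attention has $F\ge\ln\frac N{N-1}$, so $S,T$ are nonempty for small $\alpha$.

For this loss, $g_j=-ba_j/(1-b)$ on $Y$ and $g_j=a_j$ elsewhere. With conditional entropies as in Lemma 1,

$$\|g\|_1=2b,\qquad-\sum_jg_js_j=b\Big(\ln\frac{1-b}b-H_Y+H_{J\setminus Y}\Big)\ge bE_\alpha,$$

where $E_\alpha=\ln\frac{1-nB}{nNB}\sim\ln(1/\alpha)$ as $\alpha\to0$. Hence $\Gamma\le2\Omega/E_\alpha$. Moreover, $2\Omega$ is the group penalty, which is at most $B$. By (6),

$$c(S,T)\le\frac{R^2B^2}{2\tau E_\alpha}=\Big(\frac{2R^2}\gamma+o(1)\Big)\alpha^2<\kappa\alpha^2$$

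for small $\alpha$. Since $\gamma\le2R^2$, we have $\kappa>1$ and $\alpha_{\min}=\alpha$. Inequality (3) now excludes every $i\ne i^*$.

For the last claim, take one query and two keys. The key inputs are $\pm R$ in a coordinate of block $i^*$, and the positive one is the target. The query input has component $x=\gamma/(2R)$ in block $i^*$ and $x'=\sqrt{R^2-x^2}$ in a block $i$ with penalty $\kappa\alpha$.

At a nonzero localized point, move the query weights to block $i$ and multiply them by $x/x'$. The logits are unchanged. The penalty strictly decreases when $\kappa<x'/x=\sqrt{(2R^2/\gamma)^2-1}$, so no global minimizer has $S=T=\{i^*\}$. ∎

## 8. The Locality Dial: Practical Implementation

For a uniform penalty, put $\alpha_c=\sqrt{\Lambda_\omega}$. Corollary 2 gives three regimes for stationary points satisfying Assumptions A–C. None requires knowing the relevant block in advance.

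- **Inactive**, $\alpha>\alpha_c$: the query and key matrices vanish.
- **Localist**, $2^{-1/4}\alpha_c<\alpha\le\alpha_c$: a head uses at most one query block and one key block, which may differ.
- **Increasingly distributed**, $\alpha\le2^{-1/4}\alpha_c$: each matrix uses at most $(\alpha_c/\alpha)^4$ blocks.

These bounds do not involve the number of available blocks. They continue to hold after recruitment, provided the assumptions hold with the same constants.

The scale matters in practice. For $\delta=2$, $\tau=0.1$, $N=1024$, $L=R=1$ and $\omega=0$, we get $\alpha_c\approx8.4\times10^{-5}$. A uniform penalty of $10$, proposed for this margin and temperature by Diederich (2025b), lies far inside the inactive regime.

## 9. Conclusion

The support of a group-penalized attention head is constrained by an explicit cost that couples its query and key penalties. We have established:

- **An exact criterion** for single or agreeing anchors: patterns with $c(S,T)>\Lambda_0$ never occur, and every pattern with $c(S,T)<\Lambda_0$ does
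- **A margin-free threshold** with the optimal leading constant as $N\to\infty$
- **A fourth-power law** for the number of active blocks
- **A ratio condition** that yields localization and high fidelity on pointer tasks from a hypothesis on the data alone

Open questions include (1) the optimal threshold for $0<\omega<1$, where we prove only an upper bound, (2) the boundary case $c(S,T)=\Lambda_0$, and (3) an analogue of Theorem 3 for next-token losses in deep networks.
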